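# The Limits of Choosing Bandwidth and Huber Threshold From the Data: Adaptive Estimation of a Conditional Mean Under Heavy Tails and Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract:** For stationary observations on $(X,Y)\in[0,1]^d\times\mathbb R^p$ with a design density bounded above and below, we study the estimation of $m(x)=\mathbb E(Y|X=x)$ when three quantities are unknown: the Hölder smoothness $s$ of $m$, the order $\kappa\in(1,2]$ of a bounded conditional moment of the error, and the polynomial mixing exponent $\theta$. We determine, up to factors $n^\epsilon$, all polynomial rates that one estimator can attain uniformly over each of the corresponding classes. This is done for every $L^q$ loss under $\beta$-mixing, and for the pointwise loss under either $\alpha$- or $\beta$-mixing. Adaptation to all three quantities is possible in $L^q$ if and only if $q\le2$. At a point it costs a power of $n$, even for independent data. Under geometric $\beta$-mixing with $s\le2$, adaptation to $(s,\kappa)$ is possible exactly when $q\le d+2+\sqrt{d^2+4d}$. The $L^q$ upper bounds use local polynomial Huber estimators and hold-out validation. If uniformity is given up, one estimator attains the minimax exponent at each fixed law in the $\beta$-mixing classes.

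**AMS 2000 subject classification:** 62G08, 62G20, 62G35.

**Key words and phrases:** Adaptive estimation; Cross-validation; Huber function; Infinite variance; Mixing.

## 1 Introduction

Let $Z_t=(X_t,Y_t)$, $t\in\mathbb Z$, be a strictly stationary mixing sequence in $[0,1]^d\times\mathbb R^p$, observed for $t=1,\dots,n$, and let $m(x)=\mathbb E(Y_0|X_0=x)$. When the errors have heavy tails, it is common to estimate $m(x)$ by minimizing
$$\sum_{t=1}^nK\Big(\frac{X_t-x}{h}\Big)\rho_k\big(Y_t-g(X_t)\big)\tag{1.1}$$
over polynomials $g$. Here $K$ is a kernel, and the Huber function $\rho_k(y)$ equals $\|y\|^2/2$ for $\|y\|\le k$ and $k\|y\|-k^2/2$ otherwise. A good bandwidth $h$ and a good threshold $k$ depend on the smoothness of $m$, on the tails and on the dependence. None of these is known in practice.

Cheng and De Gooijer (2005) studied the Bahadur representation of the local linear estimator under polynomial $\alpha$-mixing, for a given loss and a deterministic bandwidth; see also Kong, Linton and Xia (2010). In their numerical work they select $h$ by hold-out validation near $x$, and $k$ by minimizing an estimated asymptotic covariance. Their theory does not cover these choices. This raises the question of how well *any* rule can choose $h$ and $k$ together.

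Parts of this question are understood. With Gaussian noise, unknown smoothness costs at most a logarithm relative to the rates of Stone (1982); see Lepski (1990, 1991). Chichignoud and Lederer (2014) select both the loss and the bandwidth for independent data under a symmetry assumption. For skewed errors the threshold must grow at a rate that depends on the tails (Sun, Zhou and Fan, 2020). Young, Shah and Samworth (2026) adapt to the conditional error law of independent data with finite variance. For the effect of polynomial mixing on rates, see Yu (1994), Deb and Mukherjee (2024) and Lovas and Tukora (2026). The closest result we know is due to Liu and Gao (2019). They showed that, in pointwise density estimation under arbitrary contamination, one cannot adapt to both the smoothness and the contamination proportion.

In this paper the model is correctly specified, and we find the whole set of attainable rates. Let $m$ have smoothness $s$, let the error have a bounded conditional moment of order $\kappa\in(1,2]$, and let the $\beta$-mixing coefficients be $O(l^{-\theta})$. Put
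$$u=\frac ds,\qquad w=\frac{\kappa}{\kappa-1},\qquad \tau=1+\frac1\theta .\tag{1.2}$$
Assume that the design density is bounded above and below. Theorem 2.1 says that a single estimator can have $L^q$ error $n^{-\gamma(a)+o(1)}$ on each class $a=(s,\kappa,\theta)$ of a given family if and only if
$$\gamma(a)\le\frac1{u+\tau w}\quad\text{and}\quad\min\{\gamma(a),\gamma(a')\}\le\frac{1+u/q}{\tau'(u+w')}$$
for all members $a,a'$ of the family. For the pointwise loss the same holds with $q=\infty$, and $\alpha$-mixing is enough.

The second inequality couples the roughness of one class with the tails and dependence of another. A bump that is clearly visible in the data may belong to $m$. It may also be cancelled by outliers, or bursts of outliers, that have not yet occurred. Validation can decide between these explanations in $L^2$, but in general nothing can decide at a point. To our knowledge the characterization and the critical exponents that follow from it are new, as is the minimax exponent in Corollary 2.2 for finite $\theta$. For independent data that exponent is the expected $1/(u+w)$.

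Several tools are borrowed. Hiding a mean in a rare atom goes back to Bahadur and Savage (1956); see also Devroye, Lerasle, Lugosi and Oliveira (2016). Chains that linger in rare states were used by Doukhan, Massart and Rio (1994). The role of pairs of classes in adaptation was brought out by Cai and Low (2005). Our selection step combines the tournaments of Birgé (2006) with $L^q$ test functions as in Goldenshluger (2009). Intersecting balls is the device of Goldenshluger and Nemirovski (1997), and the tests in Theorem 2.4 are in the spirit of Dembo and Peres (1994).

Section 2 contains the results and their proofs. Section 3 gives two examples and discusses the scope of the results. Four auxiliary lemmas are proved in the appendix.

We write $\|\cdot\|$ for the Euclidean norm of a vector or matrix and $\|\cdot\|_q$ for the Lebesgue norm on $[0,1]^d$. The gradient of $\rho_k$ is $\psi_k(y)=y\min\{1,k/\|y\|\}$. The coefficient $\beta(l)$ is the total variation distance between the joint law of $(Z_t)_{t\le0}$ and $(Z_t)_{t\ge l}$ and the product of their laws. Restricting the supremum to rectangles gives $\alpha(l)\le\beta(l)$. Positive constants $c,C$ may change from line to line. They may depend on $d,p,q$ and the classes considered, but not on $n$ or on the law within a class.

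## 2 Main Results and Their Proofs

Let $\mathbb A=(0,\infty)\times(1,2]\times(0,\infty]$. For $a=(s,\kappa,\theta)\in\mathbb A$ and $L\ge2$, let $\mathcal P(a,L)$ be the set of stationary laws that satisfy the following conditions.

**A1.** *$X_0$ has a density $f$ with $1/L\le f\le L$ on $[0,1]^d$.*

**A2.** *$m\in\mathcal H(s,L)$. That is, its partial derivatives of orders $0,\dots,\lceil s\rceil-1$ are bounded by $L$, and those of the highest order are Hölder with exponent $s-\lceil s\rceil+1$ and constant $L$.*

**A3.** *$\mathbb E(\|Y_0-m(X_0)\|^\kappa\,|\,X_0)\le L$ almost surely.*

**A4.** *$\beta(l)\le Ll^{-\theta}$ for all $l\ge1$. When $\theta=\infty$, this is replaced by $\beta(l)\le Le^{-l/L}$.*

The class $\mathcal P^\alpha(a,L)$ is defined with $\alpha$ in place of $\beta$. We identify $a$ with the triple $(u,w,\tau)$ in (1.2). If $u^+\ge u$, $w^+\ge w$, $\tau^+\ge\tau$ and $\tau^+>1$, then
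$$\mathcal P(a,L)\subset\mathcal P(a^+,L^+),\tag{2.1}$$
where $L^+$ depends only on $L,d,\tau^+$. The same holds for $\mathcal P^\alpha$.

The loss of an estimator $T_n$ is either $\|T_n-m\|_q$, $1\le q\le\infty$, or the pointwise loss $\|T_n-m(x_0)\|$ at a fixed $x_0\in(0,1)^d$. For $\Theta\subset\mathbb A$, a function $\gamma:\Theta\to(0,\infty)$ is called *attainable* if there is one sequence of estimators such that, for all $a\in\Theta$, $L\ge2$ and $\epsilon>0$,
$$\sup_{P\in\mathcal P(a,L)}P\big(\text{loss}>n^{-\gamma(a)+\epsilon}\big)\to0 .$$

**Theorem 2.1.** *Let $\Theta\subset\mathbb A$ and $1\le q\le\infty$. A function $\gamma$ is attainable for the $L^q$ loss if and only if, for all $a,a'\in\Theta$, equal or not,*
$$\gamma(a)\le\frac1{u+\tau w},\tag{2.2}$$
$$\min\{\gamma(a),\gamma(a')\}\le\Gamma_q(a,a'):=\frac{1+u/q}{\tau'(u+w')}.\tag{2.3}$$
*For the pointwise loss the same statement holds with $q=\infty$, both for the classes $\mathcal P$ and for the classes $\mathcal P^\alpha$.*

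**Proof.** Necessity follows from Lemma 2.5 below. For the pointwise loss, note that $\mathcal P\subset\mathcal P^\alpha$ and that (2.2) is implied by (2.3) with $a=a'$ and $q=\infty$.

For sufficiency we reduce to the finite families treated in Lemmas 2.7 and 2.8. For an integer $i\ge2$, let $\Theta_i$ consist of those $a\in\Theta$ with $1/i\le u\le i$, $w\le i$ and $\tau\le i$. By (2.2), $\gamma\le1/2$, so the points $(u,w,\tau,\gamma(a))$, $a\in\Theta_i$, form a bounded set. Cover it by finitely many boxes of side $\eta\le1/i$. From each box that meets it choose one point, and put
$$a^+=(u+\eta,\,w+\eta,\,\tau+\eta),\qquad\gamma^+=(1-1/i)\gamma(a).$$

On the range considered, the right sides of (2.2) and (2.3) are uniformly continuous and bounded away from zero. For small $\eta$, the finite family $(a^+,\gamma^+)$ therefore satisfies both inequalities, and its mixing exponents are finite. For every $a$ in a box we have $\gamma^+\ge\gamma(a)-2/i$, and (2.1) gives $\mathcal P(a,i)\subset\mathcal P(a^+,L^+)$.

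Apply Lemma 2.7 if $q<\infty$, and Lemma 2.8 for the pointwise loss. For the $L^\infty$ loss, apply Lemma 2.7 with a large finite exponent $q_i$, which is allowed because $\Gamma_\infty\le\Gamma_{q_i}$. That estimator takes values in a fixed Hölder ball. Hence Lemma A.4 converts its $L^{q_i}$ bound into an $L^\infty$ bound, losing at most $1/i$ in the exponent when $q_i$ is large.

In each case we obtain estimators $T_n^{(i)}$ with
$$\sup_{a\in\Theta_i}\ \sup_{P\in\mathcal P(a,i)}P\big(\text{loss}>n^{-\gamma(a)+4/i}\big)\to0,$$
where $\mathcal P^\alpha$ may replace $\mathcal P$ for the pointwise loss. Choose $n_2<n_3<\cdots$ so that this supremum is at most $1/i$ for $n\ge n_i$. The estimator $T_n=T_n^{(i)}$, $n_i\le n<n_{i+1}$, attains $\gamma$. $\square$

Taking a single class gives the minimax exponent.

**Corollary 2.2.** *The largest exponent attainable on $\Theta=\{a\}$ for the $L^q$ loss is*
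$$\gamma_q^*(a)=\min\Big\{\frac1{u+\tau w},\ \frac{1+u/q}{\tau(u+w)}\Big\}.$$
*The first term is the minimum if and only if $q\le\theta(u+\tau w)$. For the pointwise loss the largest exponent is $\gamma^*_\infty(a)=1/\{\tau(u+w)\}$, under either type of mixing.*

We say that *adaptation is possible on $\Theta$* if $\gamma_q^*$ is attainable on $\Theta$.

**Corollary 2.3.**

*(i) For the $L^q$ loss, adaptation is possible on $\mathbb A$ if and only if $q\le2$. For $q>2$ it fails even when $\kappa=2$ is known.*

*(ii) For the pointwise and $L^\infty$ losses, adaptation is possible on $\Theta$ if and only if $\tau'(u+w')\le\tau(u+w)$ whenever $a,a'\in\Theta$ and $s<s'$. If $\theta$ is constant on $\Theta$, this means that $s<s'$ implies $\kappa\le\kappa'$. If $\kappa$ is constant, it means that $s<s'$ implies $\theta\le\theta'$.*

*(iii) For the $L^q$ loss, adaptation is possible on $\Theta=(0,\bar s]\times(1,2]\times\{\infty\}$ if and only if*
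$$q\le\Big(\sqrt{d/\bar s}+\sqrt{2+d/\bar s}\Big)^2 .$$
*For $\bar s=2$ the right side equals $d+2+\sqrt{d^2+4d}$.*

**Proof.** Only (2.3) has to be checked.

(i) If $q\le2$, then $q\le w'$, and hence $\Gamma_q(a,a')\ge1/(\tau'w')>\gamma_q^*(a')$. If $q>2$, the function $\phi(u)=(u+2)/(1+u/q)$ is strictly increasing and exceeds 2. Take $a=(u,2,1)$ and $a'=(u',2,\tau')$ with $u'<u$. Then
$$1/\gamma_q^*(a)=u+2,\qquad1/\gamma_q^*(a')=\max\{u'+2\tau',\,\tau'\phi(u')\}.$$
For large $\tau'$, both are smaller than $1/\Gamma_q(a,a')=\tau'\phi(u)$, so (2.3) fails.

(ii) Here (2.3) reads $\tau'(u+w')\le\max\{\tau(u+w),\tau'(u'+w')\}$. This is automatic for $u\le u'$ and is the stated condition for $u>u'$.

(iii) Put $u_0=d/\bar s$. Now (2.3) reads $(1+u/q)\max\{u+w,u'+w'\}\ge u+w'$. The worst case is $w=2$, $u'=u_0$. With $u=u_0+y$ and $w'=2+y'$, the inequality becomes
$$q\min\{y,y'\}\le(u_0+y)\big(u_0+2+\max\{y,y'\}\big).$$
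For a given value of $\min\{y,y'\}$, the right side is smallest when $y=y'$. The condition is therefore
$$q\le\inf_{y>0}\frac{(u_0+y)(u_0+2+y)}{y}=\big(\sqrt{u_0}+\sqrt{u_0+2}\big)^2.\qquad\square$$

The next result shows that these obstructions cannot be seen in limit theorems for a fixed law.

**Theorem 2.4.** *For each $q\in[1,\infty]$ there is one sequence of estimators such that*
$$P\big(\|T_n-m\|_q>n^{-\gamma_q^*(a)+\epsilon}\big)\to0$$
*for every $a\in\mathbb A$, $L\ge2$, $\epsilon>0$ and every fixed $P\in\mathcal P(a,L)$.*

**Proof.** Each class $\mathcal P(a,L)$ is closed under weak convergence. Indeed, let $P_i\to P$ within the class. Condition A1 passes to the limit. Along a subsequence, the regression functions converge uniformly to some $m\in\mathcal H(s,L)$. For continuous $\varphi\ge0$, uniform integrability gives $\mathbb E_P\varphi(X_0)(Y_0-m(X_0))=0$, and the portmanteau theorem gives
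$$\mathbb E_P\varphi(X_0)\|Y_0-m(X_0)\|^\kappa\le L\,\mathbb E_P\varphi(X_0).$$
Thus A2 and A3 hold. So does A4, because total variation distance is lower semicontinuous.

Choose continuous functions $F_i(Z_1,\dots,Z_i)$, bounded by 1, such that
$$\mathrm d(P,P')=\sum_i2^{-i}|\mathbb E_PF_i-\mathbb E_{P'}F_i|$$
metrizes weak convergence. Define $\hat{\mathrm d}(P')$ by the same formula, with $\mathbb E_PF_i$ replaced by its sample average for $i\le n/2$ and by 0 for $i>n/2$. Under the true law $P$ we have $|\hat{\mathrm d}(P')-\mathrm d(P,P')|\le\hat{\mathrm d}(P)$. The covariance inequality for bounded mixing variables gives $\mathbb E\hat{\mathrm d}(P)=O(n^{-c})$.

List the classes with rational $(u,w,\tau)$ and integer $L$ as $\mathcal P_j=\mathcal P(a_j,L_j)$. Retain the index $j$ if $\inf_{P'\in\mathcal P_j}\hat{\mathrm d}(P')\le1/\log n$. Since $\mathcal P_j$ is closed, with probability tending to one a fixed index $j$ is retained exactly when $P\in\mathcal P_j$.

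Let $B_j$ be the open $L^q$ ball of radius $r_j=n^{-\gamma_q^*(a_j)+1/j}$ around an estimator that attains $\gamma_q^*(a_j)$ on $\{a_j\}$. Fix a countable dense set of continuous functions. Let $J\le n$ be the largest integer such that the balls $B_j$ with retained $j\le J$ have a common point in this set, and let $T_n$ be the first such point.

Suppose that $P\in\mathcal P_{j_0}$. With probability tending to one, $j_0$ is retained and all retained balls with $j\le j_0$ contain $m$. Then $J\ge j_0$ and $\|T_n-m\|_q\le2r_{j_0}$. By (2.1), we can take $j_0$ arbitrarily large with $\gamma_q^*(a_{j_0})$ arbitrarily close to $\gamma_q^*(a)$. $\square$

It remains to prove the four lemmas used for Theorem 2.1. We begin with the lower bounds.

**Lemma 2.5.** *Let $a,a'\in\mathbb A$ and $1\le q\le\infty$. There is $c>0$ such that the following hold for all large $n$.*

*(i) There are $P\in\mathcal P(a,2)$ and $P'\in\mathcal P(a',2)$ such that every estimator has $L^q$ loss at least $cn^{-\Gamma_q(a,a')}$, with probability at least $1/3$, under one of them. The same holds for the pointwise loss with $q=\infty$. Under $P$ the observations are independent with Gaussian errors, and under $P'$ the regression function is zero.*

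*(ii) Every estimator satisfies $\sup_{P\in\mathcal P(a,2)}P\big(\|T_n-m\|_1\ge cn^{-1/(u+\tau w)}\big)\ge1/3$.*

**Proof.** Fix a unit vector $e\in\mathbb R^p$ and a smooth function $0\le g\le1$, supported in $(-1/2,1/2)^d$, with $g(0)=1$. The constants $c_0\le1/6$ and $c_1$ below are sufficiently small.

(i) Put
$$\delta=c_1n^{-1/\{\tau'(u+w')\}},\qquad h=\delta^{1/s},\qquad\pi=\delta^{u+w'}=\delta^{w'}h^d .$$
Let $Q$ be the cube of side $h$ centred at $x_0$, and let $b(x)=c_0\delta g((x-x_0)/h)e$. Then $b\in\mathcal H(s,2)$. Let $\xi$ be a centred Gaussian vector, independent of $X$, with $\mathbb E\|\xi\|^2=1/4$. Define two laws for $(X,Y)$:

- Under $\nu_0$, $X$ is uniform on $[0,1]^d$ and $Y=b(X)+\xi$.
- Under $\nu_1$, $X$ is uniform on $Q$ and $Y=-(1-\pi)\delta^{-w'}b(X)+\xi$.

Let $P$ be the law of independent draws from $\nu_0$, so that $P\in\mathcal P(a,2)$. Let $P'$ be the law in Lemma A.1, with exponent $\theta'$ and marginal $(1-\pi)\nu_0+\pi\nu_1$.

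Under $P'$ the design density is $1-\pi+\delta^{w'}1_Q$. The two components cancel in the conditional mean, which is therefore zero. Given $X$, the component $\nu_1$ has probability at most $2\delta^{w'}$. Since $w'/\kappa'=w'-1$,
$$\{\mathbb E(\|Y\|^{\kappa'}|X)\}^{1/\kappa'}\le\tfrac12+c_0\delta+(2\delta^{w'})^{1/\kappa'}c_0\delta^{1-w'}\le1 .$$
Hence $P'\in\mathcal P(a',2)$.

Under $P'$, the sample contains a draw from $\nu_1$ with probability at most $\pi+Cn\pi^{\tau'}\le1/3$. Given that it contains none, it has the same law as under $P$. The two sample laws are thus within total variation distance $1/3$. The regression functions differ by $b$, where $\|b\|_q\ge c\delta^{1+u/q}$ and $\|b(x_0)\|=c_0\delta$. The two-point argument proves (i).

(ii) Partition $[0,1]^d$ into cubes $Q$ with centres $x_Q$ and side $h$. Take $1/h$ to be the smallest integer such that $\delta:=h^s\le c_1n^{-1/(u+\tau w)}$. For signs $\omega=(\omega_Q)$ put
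$$m_\omega(x)=c_0\delta\sum_Q\omega_Q\,g((x-x_Q)/h)\,e .$$
Then $m_\omega\in\mathcal H(s,2)$. Let $\pi=\delta^w$. Let $X$ be uniform under both $\nu_0$ and $\nu_1$, with $Y=0$ under $\nu_0$ and $Y=m_\omega(X)/\pi$ under $\nu_1$. The law in Lemma A.1 has regression function $m_\omega$. It belongs to $\mathcal P(a,2)$, because $\pi^{1/\kappa-1}\delta=1$.

Let the signs be independent and uniform. The expected number of draws from $\nu_1$ is at most $1+Cn\delta^{\tau w}\le h^{-d}/8$. With probability at least $3/4$, at least half of the cubes therefore receive no such draw. This set of cubes is independent of $\omega$. Reversing the signs on it preserves the law of $\omega$ and leaves the data unchanged, but moves $m_\omega$ by at least $2c\delta$ in $L^1$. Hence $\|T_n-m_\omega\|_1\ge c\delta$ with probability at least $3/8$. $\square$

For a known class we combine Huber estimators along a ladder of bandwidths and thresholds. The coarse fits limit the damage that a burst of outliers can do to the fine fits.

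**Lemma 2.6.** *Fix $a$ with $\theta<\infty$, $L\ge2$ and $q<\infty$. There are a constant $C_0$ and estimators $\hat m_a$ with values in $\mathcal H(s,L)$ such that*
$$\sup_{P\in\mathcal P(a,L)}P\big(\|\hat m_a-m\|_q>(\log n)^{C_0}n^{-\gamma_q^*(a)}\big)\to0 .$$

**Proof.** Put $\lambda=(\log n)^2$ and
$$h_j=2^{-j},\qquad\delta_j=h_j^s,\qquad k_j=k_0\delta_j^{1-w},\qquad0\le j\le J .$$
Here $k_0$ is the constant in Lemma A.2, and $J$ is the largest integer with $\delta_J\ge\delta_*:=n^{-1/(u+\tau w)}$. Let $\bar m_j$ be the Huber fit of Lemma A.2, with threshold $k_j$, on each dyadic cube of side $h_j$. Call such a cube *bad* if $\|\bar m_j-m\|>\lambda\delta_j$ somewhere on it. Let $b_j$ be the total volume of the bad cubes at level $j$.

We first show that, with probability tending to one,
$$b_j\le\lambda\mu(\delta_j)\quad\text{for all }j\le J,\qquad\text{where }\mu(\delta)=(n\delta^{u+\tau w})^{-\theta}.\tag{2.4}$$
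Fix a level and drop its index. We have $h^d=\delta^u$, $k^{1-\kappa}\le\delta$ and $k^{2-\kappa}\le C\delta^{2-w}$. By Lemma A.2, a bad cube satisfies $\|\Xi_Q\|>c\lambda\delta$ when $n$ is large.

Split the sample into consecutive blocks of length $\ell=\lceil n\delta^{u+w}\rceil$, and note that $1\le\ell\le2n\delta^{u+w}$. By Berbee's (1979) coupling lemma, there are copies of the blocks such that each copy differs from its original with probability at most $\beta(\ell)$, the odd copies are independent, and the even copies are independent. Let $\Xi_Q^*$ be computed from the copies.

Each block contributes to $\Xi_Q^*$ a centred term of norm at most $Ck\ell/(nh^d)\le C\delta$. The variances of these terms add up to at most $C\ell k^{2-\kappa}/(nh^d)\le C\delta^2$. Bernstein's inequality, applied coordinatewise to the odd and the even blocks, gives
$$P(\|\Xi_Q^*\|>c\lambda\delta/2)\le Ce^{-c\lambda}.$$

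Each observation lies in only one cube. So if $N$ observations are changed by the coupling, then
$$\sum_Q\|\Xi_Q-\Xi_Q^*\|\le\frac{CkN}{nh^d},\qquad\mathbb EN\le Ln\ell^{-\theta}.$$
The expected volume of the cubes with $\|\Xi_Q-\Xi_Q^*\|>\delta$ is therefore at most $C\delta^{-w}\ell^{-\theta}\le C\mu(\delta)$. There are at most $n$ cubes at each level, so Markov's inequality gives
$$P\big(b_j>\lambda\mu(\delta_j)\big)\le C/\lambda+Cne^{-c\lambda}.$$
Since $J=O(\log n)$, this proves (2.4).

Now define $\tilde m_0=\bar m_0$ and
$$\tilde m_j=\tilde m_{j-1}+\psi_{2\lambda\delta_{j-1}}(\bar m_j-\tilde m_{j-1}),\qquad1\le j\le J .$$
For large $n$ level 0 is never bad, because $\bar m_0$ and $m$ are bounded. Suppose that $x$ lies in no bad cube at levels $0,\dots,i$. Then $\tilde m_i(x)=\bar m_i(x)$, and the later increments add up to at most $C\lambda\delta_i$. Classifying points by their first bad level, we obtain
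$$\|\tilde m_J-m\|_q^q\le(C\lambda)^q\Big(\delta_*^q+\sum_{j=1}^J\delta_j^qb_j\Big).\tag{2.5}$$

If $b_j\ne0$, then $b_j\ge h_j^d=\delta_j^u$. On the event (2.4) this forces
$$\delta_j\le\delta^*:=(\lambda^{1/\theta}/n)^{1/\{\tau(u+w)\}}.$$
The function $\delta^q\mu(\delta)$ is a constant multiple of a power of $\delta$, so its maximum over $[\delta_*,\delta^*]$ is at an endpoint. The endpoint values are $\delta_*^q$ and $(\delta^*)^{q+u}/\lambda$. Thus (2.5) gives $\|\tilde m_J-m\|_q\le(\log n)^Cn^{-\gamma_q^*(a)}$.

Finally, let $\hat m_a$ be the first element of a fixed countable dense subset of $\mathcal H(s,L)$ whose $L^q$ distance to $\tilde m_J$ is within $1/n$ of the infimum. Then $\|\hat m_a-m\|_q\le2\|\tilde m_J-m\|_q+1/n$. $\square$

The next lemma shows that hold-out validation can choose among these estimators whenever (2.3) permits it.

**Lemma 2.7.** *Let a finite family of pairs $(a,\gamma(a))$, all with $\theta<\infty$, satisfy (2.2) and (2.3) for some $q<\infty$. Fix $L$. There are a constant $C_1$ and estimators $T_n$ with values in $\bigcup_a\mathcal H(s,L)$ such that, for every member of the family,*
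$$\sup_{P\in\mathcal P(a,L)}P\big(\|T_n-m\|_q>(\log n)^{C_1}n^{-\gamma(a)}\big)\to0 .$$

**Proof.** Let $n_1=\lfloor n/3\rfloor$. Compute the estimators $\hat m_a$ of Lemma 2.6 from the first $n_1$ observations, and reserve the last $n_1$ for validation. Treating these two samples as independent changes probabilities by at most $\beta(n_1)\to0$.

Since $\gamma(a)\le\gamma_q^*(a)$, there is a common $C_0\ge1$ such that
$$\|\hat m_a-m\|_q\le r_a:=(\log n)^{C_0}n^{-\gamma(a)}\tag{2.6}$$
with probability tending to one, uniformly over $\mathcal P(a,L)$.

For two members $a,a'$, put $\Delta=\hat m_{a'}-\hat m_a$ and $D=D_{aa'}=\|\Delta\|_q$. If $D\le4L^2\max\{r_a,r_{a'}\}$, the member with the smaller $r$ wins. Otherwise let $\varphi=\|\Delta\|^{q-2}\Delta/D^{q-1}$, with $\varphi=0$ where $\Delta=0$, and compute
$$S=\frac1{n_1}\sum_{t>n-n_1}\varphi(X_t)^T\Big\{Y_t-\frac{\hat m_a(X_t)+\hat m_{a'}(X_t)}2\Big\}.\tag{2.7}$$
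Then $a$ wins if $S<0$, and $a'$ wins if $S>0$. Exchanging $a$ and $a'$ reverses the sign of $S$, so the rule is well defined. Ties are broken by a fixed order. For $q=2$, (2.7) is proportional to the difference of the two squared prediction errors.

Let $P\in\mathcal P(a,L)$, and condition on a first sample for which (2.6) holds. We claim that, with probability tending to one uniformly, $a$ wins against every $a'$ with $D>4L^2r_a$. If $D\le4L^2r_{a'}$, then $r_a<r_{a'}$ and $a$ wins by definition. So suppose that $D>4L^2\max\{r_a,r_{a'}\}$.

We have $\|\varphi\|_{q/(q-1)}=1$ and $\int\varphi^T\Delta=D$, with a nonnegative integrand. Condition A1 and Hölder's inequality give
$$\mathbb ES\le Lr_a-\frac D{2L}\le-\frac D{4L}.$$
By A1–A3 and Lemma A.3,
$$\mathbb E|S-\mathbb ES|\le Cn^{-1/(\tau w)}\|\varphi\|_\kappa .$$
It is enough to show that $R:=n^{-1/(\tau w)}\|\varphi\|_\kappa/D$ tends to zero uniformly.

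If $q\le w$, then $\kappa\le q/(q-1)$ and $\|\varphi\|_\kappa\le1$. Hence $R\le n^{-1/(\tau w)}/r_a\to0$ by (2.2).

If $q>w$, then $(q-1)\kappa>q$, and
$$\|\varphi\|_\kappa\le(\|\Delta\|_\infty/D)^{q/w-1}.$$
Put $\bar u=\max\{u,u'\}$. Both candidates lie in a fixed Hölder ball of order $d/\bar u$, so Lemma A.4 gives $\|\Delta\|_\infty\le CD^{1/(1+\bar u/q)}$. Therefore
$$R^w\le Cn^{-1/\tau}D^{-(\bar u+w)/(1+\bar u/q)}.$$
Apply (2.3) to the pair $(a,a)$ if $\bar u=u$, and to the pair $(a',a)$ otherwise. In both cases
$$D\ge\max\{r_a,r_{a'}\}\ge(\log n)\,n^{-(1+\bar u/q)/\{\tau(\bar u+w)\}}.$$
Hence $R\to0$, and the claim follows.

For each member $a'$, let $M(a')$ be the largest distance from $\hat m_{a'}$ to the estimator of a member that wins against it, with $M(a')=0$ if there is none. Let $\hat a$ minimize $M$, and put $T_n=\hat m_{\hat a}$. On the event of the claim, $M(\hat a)\le M(a)\le4L^2r_a$. If $\hat a\ne a$, one of the two wins against the other, so
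$$D_{a\hat a}\le\max\{M(a),M(\hat a)\}\le4L^2r_a .$$
Together with (2.6), this proves the lemma. $\square$

At a single point no coupling is needed, and $\alpha$-mixing suffices.

**Lemma 2.8.** *Let a finite family $(a_j,\gamma_j)$, all with $\theta_j<\infty$ and $\gamma_j>0$, satisfy (2.3) with $q=\infty$. Fix $L$. There are estimators $T_n$ such that, for every $j$,*
$$\sup_{P\in\mathcal P^\alpha(a_j,L)}P\big(\|T_n-m(x_0)\|>2n^{-\gamma_j}\log n\big)\to0 .$$

**Proof.** Arrange that $\gamma_1\le\gamma_2\le\cdots$. Put $U_i=\max_{j\ge i}u_j$ and $h_i^d=n^{-\gamma_iU_i}$. Let $T^{(i)}$ be the value at $x_0$ of the fit in Lemma A.2, with $k=\infty$ and $\bar s=\max_js_j$, on a cube of side $h_i$ that contains $x_0$.

Let $j\ge i$. Applying (2.3) to a member with index at least $i$ that attains $U_i$, together with $a_j$, gives $\gamma_i\tau_j(U_i+w_j)\le1$. Under $P\in\mathcal P^\alpha(a_j,L)$, Lemmas A.2 and A.3 now yield
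$$\mathbb E\|T^{(i)}-m(x_0)\|\le C\big(h_i^{s_j}+n^{-1/(\tau_jw_j)}h_i^{-d/w_j}\big)\le Cn^{-\gamma_i}.$$

Let $B_i$ be the closed ball of radius $n^{-\gamma_i}\log n$ around $T^{(i)}$. Let $T_n$ be the point of least norm in the last nonempty set of the sequence $B_1,\ B_1\cap B_2,\ \dots$. With probability tending to one, $m(x_0)$ belongs to $B_1,\dots,B_j$. On that event $T_n\in B_j$ as well, which proves the lemma. $\square$

## 3 Some Illustrations

The numbers in this section are exact consequences of Theorem 2.1. In both examples $d=1$.

**Example 3.1.** Consider the classes $a=(1/2,\,2,\,\infty)$ and $a'=(2,\,7/5,\,\infty)$. The first has a rough regression function and finite variance. The second has a smooth regression function and may have infinite variance. Each has minimax exponent $1/4$ for every loss. Table 1 gives the best exponent that one estimator can attain on both.

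**Table 1:** Best exponents in Example 3.1.

| | $q\le16/3$ | $q=8$ | $q=16$ | $q=\infty$ or pointwise |
|---|---|---|---|---|
| Class known | 1/4 | 1/4 | 1/4 | 1/4 |
| Class unknown | 1/4 | 5/22 | 9/44 | 2/11 |

An estimator can keep the exponent $1/4$ on either class, but on the other it then does no better than the last row.

The pair of laws behind the last column has a bump of width $n^{-4/11}$ and height $n^{-2/11}$. About $n^{7/11}$ observations fall under the bump, so it is easy to see. Yet it can be cancelled exactly by outliers of size of order $n^{5/11}$ and conditional probability of order $n^{-7/11}$, which are likely to be absent from the sample. Both laws have independent observations. The lower bound applies to every rule for choosing $h$ and $k$ in (1.1), including local cross-validation.

**Example 3.2.** Unknown dependence has the same effect when the variance is finite. Take $a=(1,2,\infty)$ and $a'=(2,2,5)$. The pointwise minimax exponent is $1/3$ on each class, but the best exponent common to both is $5/18$. In $L^2$ the minimax exponents are $1/3$ and $10/29$, and one estimator attains both.

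**Remark:** The results have four limitations.

1. The target is the conditional mean, and the lower bounds use skewed errors whose law varies with $x$. They do not apply to a model that assumes symmetric errors, as in the simulations of Cheng and De Gooijer (2005), or to the Huber functional with a fixed threshold.
2. Unlike those authors, we do not assume bounded joint densities for pairs of covariates. The lower bounds for finite $\theta$ use this freedom; those for $\theta=\infty$ do not.
3. For the $L^q$ losses, (2.2) and (2.3) are necessary under $\alpha$-mixing, but we have proved them sufficient only under $\beta$-mixing.
4. We determine exponents, not exact logarithmic factors. The estimators are built to prove attainability, and their finite-sample behaviour has not been studied.

## Appendix

**Lemma A.1.** *Let $\nu_0,\nu_1$ be laws on $[0,1]^d\times\mathbb R^p$ and $\theta\in(0,\infty]$. For all sufficiently small $\pi>0$, depending only on $\theta$, there is a stationary sequence with marginal $(1-\pi)\nu_0+\pi\nu_1$ that satisfies A4 with $L=2$. It consists of independent draws from $\nu_0$ and $\nu_1$, the latter possibly repeated, arranged in a random pattern whose law does not depend on $\nu_0,\nu_1$. The expected number of draws from $\nu_1$ that appear in $Z_1,\dots,Z_n$, not counting repetitions, is at most $\pi+Cn\pi^\tau$.*

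**Proof.** For $\theta=\infty$ take independent observations. Otherwise put $\ell=\theta^{-1}(e\pi)^{-1/\theta}$, which is at least 1 for small $\pi$.

We define a Markov chain whose states are observations with a label 0 or 1. A *fresh draw* chooses label 0 or 1 with probabilities proportional to $1-\pi$ and $\pi/\ell$, and then draws from $\nu_0$ or $\nu_1$ accordingly. From label 0 the chain makes a fresh draw. From label 1 it makes a fresh draw with probability $1/\ell$, and otherwise stays where it is.

The labelled mixture $\Pi=(1-\pi)\nu_0+\pi\nu_1$ is invariant. In the stationary chain, a fresh draw with label 1 occurs at each step with probability $\pi/\ell\le C\pi^\tau$. This gives the bound on the number of draws.

The transition kernel $\mathsf K$ dominates $1/\ell$ times the law of a fresh draw, so it contracts total variation distance by the factor $1-1/\ell$. Moreover, $\mathsf K(z,\cdot)$ is the same for all $z$ with label 0. Hence
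$$\beta(l)\le\iint\|\mathsf K^l(z,\cdot)-\mathsf K^l(z',\cdot)\|_{TV}\,\Pi(dz)\Pi(dz')\le2\pi(1-1/\ell)^{l-1}\le2e\pi e^{-l/\ell}.$$
Since $e^{-y}\le(\theta/y)^\theta$, the right side is at most $2l^{-\theta}$. $\square$

For the next lemma, let $Q\subset[0,1]^d$ be a cube with side $h$ and a corner $x_Q$, and fix $\bar s\ge s$. Let $z(x)$ be the vector of monomials in $(x-x_Q)/h$ of degree less than $\bar s$. Under A2, the Taylor polynomial of $m$ at $x_Q$ can be written as $B_0z$, where $\|B_0\|\le M_0=M_0(L,\bar s,d)$ and $\|m-B_0z\|\le Ch^s$ on $Q$. The *Huber fit* on $Q$ is $\hat Bz$, where $\hat B$ is the minimizer of least norm of
$$\sum_{t\le n,\ X_t\in Q}\rho_k\big(Y_t-Bz(X_t)\big)\qquad\text{over }\|B\|\le M_0 .$$

**Lemma A.2.** *Under A1–A3 there is a constant $k_0\ge1$ such that, for $k_0\le k\le\infty$,*
$$\sup_Q\|\hat Bz-m\|\le C\big(h^s+k^{1-\kappa}+\|\Xi_Q\|\big),\qquad\Xi_Q=\frac1{nh^d}\sum_{t=1}^n\{V(Z_t)-\mathbb EV(Z_t)\}.$$
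*Here $V$ is a nonrandom function, with values in a space of fixed dimension, such that $\|V(x,y)\|\le C\,1_Q(x)\min\{k,1+\|y\|\}$.*

**Proof.** Choose $k_0$ so that $\|Bz\|\le k_0/2$ on $Q$ whenever $\|B\|\le M_0$, and so that $P(\|Y_0\|>k_0/2\,|\,X_0)\le1/2$. With $z_t=z(X_t)$, put
$$U=\frac1{nh^d}\sum_{X_t\in Q}\psi_k(Y_t-B_0z_t)z_t^T,\qquad G=\frac1{nh^d}\sum_{X_t\in Q}1\{\|Y_t\|\le k/2\}z_tz_t^T .$$
Let $\Xi_Q=(U-\mathbb EU,\ G-\mathbb EG)$, which has the stated form.

The terms of the criterion with $\|Y_t\|\le k/2$ are quadratic on $\|B\|\le M_0$, and the others are convex. Comparing the criterion at $\hat B$ and at $B_0$ gives, for $A=\hat B-B_0$,
$$\tfrac12\operatorname{tr}(AGA^T)\le\|U\|\,\|A\|.$$
By A1, $\mathbb EG\ge cI$. Since $\|A\|\le2M_0$, it follows that $\|A\|\le C(\|U\|+\|G-\mathbb EG\|)$.

The function $\psi_k$ is 1-Lipschitz. Also, the error has conditional mean zero, so A3 gives $\|\mathbb E\{\psi_k(Y_0-m(X_0))|X_0\}\|\le Lk^{1-\kappa}$. Hence $\|\mathbb EU\|\le C(h^s+k^{1-\kappa})$, and the result follows. $\square$

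**Lemma A.3.** *Let $\alpha(l)\le Ll^{-\theta}$ with $\theta<\infty$, let $\kappa\in(1,2]$, and let $W_t=W(Z_t)$ be real-valued. Then*
$$\mathbb E\Big|\frac1n\sum_{t=1}^n(W_t-\mathbb EW_t)\Big|\le Cn^{-1/(\tau w)}(\mathbb E|W_0|^\kappa)^{1/\kappa}.$$

**Proof.** We may assume that $\mathbb E|W_0|^\kappa=1$. Put $k=n^{1/(\tau\kappa)}$ and $\ell=\lceil n^{1-1/\tau}\rceil$. Then
$$k^{1-\kappa}=n^{-1/(\tau w)},\qquad\alpha(\ell)\le Lk^{-\kappa},\qquad\ell/n\le2k^{-\kappa}.$$
Let $W_t'$ be the centred version of $W_t1\{|W_t|\le k\}$. Replacing $W_t-\mathbb EW_t$ by $W_t'$ costs at most $2k^{1-\kappa}$.

Let $E_t$ be the conditional expectation of $W_t'$ given $(Z_i)_{i\le t-\ell}$. The covariance inequality for bounded variables gives
$$\mathbb E|E_t|=\operatorname{cov}(W_t',\operatorname{sign}E_t)\le4k\alpha(\ell)\le4Lk^{1-\kappa}.$$
The variables $W_t'-E_t$ have second moment at most $k^{2-\kappa}$ and are orthogonal at lags $\ge\ell$. Their average therefore has second moment at most $2\ell k^{2-\kappa}/n\le4k^{2-2\kappa}$. Adding the three bounds proves the lemma. $\square$

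**Lemma A.4.** *If $g\in\mathcal H(s,L)$ and $1\le q<\infty$, then $\|g\|_\infty\le C\|g\|_q^{1/(1+u/q)}$.*

**Proof.** On any cube of side $h\le1$, the function $g$ is within $Ch^s$ of a polynomial of degree less than $s$. All norms on these polynomials are equivalent, so after rescaling the cube we get
$$\|g\|_\infty\le C\big(h^s+h^{-d/q}\|g\|_q\big).$$
For $g\ne0$, take $h^{s+d/q}=\|g\|_q/L\le1$. $\square$
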